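\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\g}{\mathfrak g}
\newcommand{\X}{\mathcal X}
\newcommand{\SL}{\mathrm{SL}_n}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{No Finite Cascade of Continuous Quadratures Decides Consensus of Four Agents or Polarization of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-varying networks with reciprocal interactions, consensus and polarization are decided by the divergence of finitely many integrals of the weights. We ask whether general directed networks in continuous time admit a criterion of this kind, however elaborate. For three cooperative agents they do: consensus is equivalent to the divergence of one explicit double integral. We also give explicit criteria for the signed (Altafini) model with two agents. These are the last such cases. Take any finite cascade of integrations, running maxima and continuous nonlinear operations applied to the weights, and read its variables at the multiples of a fixed period. We construct two cooperative networks of four agents with identical readings, exactly one of which reaches consensus. We also construct two signed networks of three agents with identical readings, of which one polarizes and the other drives all opinions to zero. With $N$ agents this remains true if the cascade may also solve auxiliary nonlinear differential equations, each of dimension at most $N-4$ in the cooperative case or $N-3$ in the signed case. Dimensions $N-2$ and $N-1$, respectively, suffice for an exact criterion.
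\end{abstract}

\section{Introduction}

The theory of multi-agent consensus aims to predict the outcome of local averaging from the interaction weights, without solving the equations of motion. For two broad classes of cooperative networks this aim has been met. Bounded weights that are uniformly quasi-strongly connected produce consensus \cite{Moreau04}. Cut-balanced weights produce consensus exactly when the arcs of infinite total weight form a connected graph \cite{HT13}. In general the first condition is not necessary, and connectivity of the persistent arcs is not sufficient \cite{Moreau05}.

Antagonistic ties enlarge the list of outcomes. In Altafini's model \cite{Altafini13} the opinions may agree, split into two opposite camps, or decay to zero. Proskurnikov, Matveev and Cao \cite{PMC} showed that one of these outcomes occurs if the weights are bounded and uniformly strongly connected. For cut-balanced graphs they showed that the outcome is determined by which of the integrals $\int_0^\infty a_{ij}^{\pm}dt$ diverge. They left open the problem of closing the gap between necessary and sufficient conditions for general directed graphs, in both the signed and the cooperative case.

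Later work has narrowed this gap. Reciprocity may deteriorate slowly \cite{MG13}, be non-instantaneous \cite{MH16} or be approximate \cite{PFT}, and uniform connectivity can be weakened \cite{BO18,BCGR}. Exact graph-theoretic criteria are known under standing assumptions, such as a uniformly positive absolute probability sequence \cite{BM16} or, for signed graphs, repeated joint strong connectivity \cite{LCBB17}. Without such assumptions, classical characterizations such as Hajnal's \cite{Hajnal58} refer to the transition matrices, and so presuppose that the equations have been solved. The general problem is raised again in \cite{PC17} for polarization and in \cite{PCC20} for consensus.

In this paper we determine when the gap can be closed by integrals of the weights. It can for three cooperative agents and for two agents with signed weights, and we give the criteria explicitly. For any larger number of agents it cannot. The negative result covers every finite cascade of integrals, maxima and continuous, possibly time-dependent, nonlinearities. The verdict may be an arbitrary function of the periodically sampled variables of the cascade.

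We then allow the cascade to solve auxiliary differential equations. Simulating the direction of the disagreement vector of $N$ cooperative agents requires an equation of dimension $N-2$. We prove that for $N\ge4$ any cascade that decides consensus contains an equation of dimension at least $N-3$. For signed networks both numbers increase by one. Within this class, therefore, an exact criterion can save at most one dimension over simulating the network.

The closest precedents are Liouville's theorem that the Riccati equation is not solvable by quadratures (see \cite{Khovanskii}), the Krohn--Rhodes theory of cascades of automata \cite{KR65}, and its analogue for differentiable control systems, due to Krener \cite{Krener77}. From them we take the idea that a simple group obstructs a cascade decomposition. These results concern exact representation. A consensus criterion, however, need not reproduce the solutions. It could use approximations whose accuracy improves with time, and Kolmogorov's superposition theorem \cite{Kolmogorov57} shows how expressive merely continuous operations can be. We therefore need a loss of information that is uniform over all continuous cascades with a given number of stages. We obtain it by combining Lie theory with topological dimension theory.

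Section~\ref{sec.prelim} fixes notation, and Section~\ref{sec.setup} defines the class of criteria. The main results are stated in Section~\ref{sec.main} and applied to general linear systems in Section~\ref{sec.appl}. All proofs are in Section~\ref{sec.proof}.

\section{Preliminaries}\label{sec.prelim}

We write $\one$ for the vector of ones, $a^\pm=\max(\pm a,0)$, and $|x|_\infty=\max_i|x_i|$. The symbol $|\cdot|$ denotes the Euclidean (for matrices, Frobenius) norm, and $B_r$ is the closed ball of radius $r$ about the origin. Inequalities between matrices are entrywise. The group of real $n\times n$ matrices of determinant one is $\SL$. Its Lie algebra of traceless matrices is $\g$, and $\Ad_hX=hXh^{-1}$.

A \emph{continuum} is a nonempty compact connected metric space. We use two standard facts \cite{HW41}. In a compact metric space, every neighborhood of a connected component contains a closed and open set containing that component. Every open cover of a compact subset of a manifold of dimension at most $e$ has a finite open refinement of multiplicity at most $e+1$.

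\section{Problem Setup}\label{sec.setup}

A \emph{network} of $N$ agents is a measurable, locally bounded function $A(t)=(a_{ij}(t))\in\R^{N\times N}$, $t\ge0$, with zero diagonal. It is \emph{cooperative} if all $a_{ij}\ge0$. The opinions obey
\begin{equation}\label{eq.proto}
\dot x_i=\sum_j|a_{ij}(t)|\,\big(x_j\sgn a_{ij}(t)-x_i\big).
\end{equation}
Let $\Phi(t,s)$ be the transition matrix of \eqref{eq.proto}. It is invertible, so the properties below do not depend on the initial time. The norm $|x(t)|_\infty$ never increases \cite[Lemma 3]{PMC}. While the weights are nonnegative, neither does the diameter $\max_ix_i-\min_ix_i$.

We follow the terminology of \cite{PMC}. A network establishes \emph{modulus consensus} if, along every solution, all $|x_i(t)|$ have a common limit. In that case $\Phi(t,0)\to\rho v^T$ for some $\rho\in\{\pm1\}^N$ and $v\in\R^N$ \cite[Lemma 1]{PMC}. The network is \emph{stabilizing} if $v=0$. Otherwise it establishes \emph{bipartite consensus} with pattern $\rho$, which is called \emph{consensus} if $\rho=\pm\one$ and \emph{polarization} if not.

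We now specify what counts as a criterion.

\begin{defn}\label{def.cascade}
A \emph{cascade} with period $\tau>0$ is a finite list of variables $y=(y_1,\dots,y_m)$, called \emph{stages}. Writing $y_{<k}=(y_1,\dots,y_{k-1})$, each stage has one of three types.
\begin{itemize}
\item[(I)] An integral: $y_k(t)=\int_0^tf_k(s,A(s),y_{<k}(s))\,ds\in\R$.
\item[(M)] A maximum: $y_k(t)=\esssup_{t_*<s\le t}f_k(s,A(s),y_{<k}(s))$. Here either $t_*=0$ for all $t$, or $t_*$ is the largest multiple of $\tau$ below $t$.
\item[(F)] A feedback stage: $\dot y_k=f_k(t,A(t),y_{<k},y_k)$, with $y_k(0)$ given, on a smooth manifold of positive dimension.
\end{itemize}
The functions $f_k$ are continuous. In (F) the vector field is locally Lipschitz in $y_k$, and solutions are assumed to exist for all $t\ge0$. The \emph{order} of the cascade is the largest dimension of a feedback stage. A cascade without feedback stages has order zero and is called a \emph{cascade of quadratures}.
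\end{defn}

\begin{defn}\label{def.decide}
The \emph{record} of a network is the sequence $y(\tau),y(2\tau),\dots$ A cascade \emph{decides} a property in a class of networks if any two networks of the class with the same record either both have the property or both lack it.
\end{defn}

The intervals $[j\tau,(j+1)\tau]$ are called \emph{windows}. Some restriction on reading $y$ is unavoidable, because the whole trajectory of $\int_0^tA\,ds$ determines $A$. No restriction is placed on how the record is processed.

By adding stages, one can make the record determine the supremum and the essential upper and lower limits of any given continuous function of $(t,A,y)$. For a nonnegative function it can also determine whether the integral diverges. For example, the record of the stages $\int_0^ta_{ij}^\pm ds$ determines the essential and uniform connectivity properties of \cite{PMC}, and the signed graph of essential interactions used there. Scalar linear equations cost nothing in order: the solution of $\dot z=-\sigma z+f$ is a continuous function of the stages $S=\int_0^t\sigma\,ds$ and $\int_0^te^Sf\,ds$.

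\section{Main Results}\label{sec.main}

We first treat the cases in which quadratures suffice, and then show that there are no others.

\subsection{Explicit criteria for the smallest networks}

Put $\sigma(t)=\sum_{i,j}|a_{ij}(t)|$. For $N=3$ and $\{i,j,k\}=\{1,2,3\}$, let
\[
c_k=a_{ij}+a_{ji},\qquad d_k=a_{ki}+a_{kj}.
\]
Thus $d_k$ is the total influence on agent $k$, and $c_k$ measures the interaction between the other two agents.

\begin{theorem}\label{thm.three}
A cooperative network of three agents establishes consensus if and only if
\begin{equation}\label{eq.J3}
\sum_{k=1}^3\int_0^\infty\!\!\int_0^t c_k(s)\,d_k(t)\,e^{-\int_s^t\sigma}\,ds\,dt=\infty.
\end{equation}
\end{theorem}

\emph{Example 1.} Let $a_{21}=1$ and $a_{12}=a_{23}=(1+t)^{-\gamma}$ with $\gamma>0$, the other weights being zero. The arcs of infinite total weight contain a spanning tree for all $\gamma\le1$. Since $1\le\sigma\le3$, the integral in \eqref{eq.J3} diverges together with $\int_0^\infty(1+t)^{-2\gamma}dt$. Consensus therefore holds exactly for $\gamma\le1/2$.

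For two agents with signed weights, write $a_1=a_{12}$ and $a_2=a_{21}$. Define $P$, $Q=1-P$, $R_1$ and $R_2$ by the scalar linear equations
\begin{equation}\label{eq.PR}
\begin{aligned}
\dot P&=-\sigma P+a_1^++a_2^+, & P(0)&=\tfrac12,\\
\dot R_i&=-\sigma R_i+a_i^+Q^2+a_i^-P^2, & R_i(0)&=\tfrac18.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm.two}
A signed network of two agents is stabilizing if and only if
\begin{equation}\label{eq.J2}
\int_0^\infty\big(|a_1|R_2+|a_2|R_1\big)\,dt=\infty.
\end{equation}
When the integral is finite, the network establishes consensus if $P(t)\to1$ and polarization if $P(t)\to0$. In the remaining case it does not establish modulus consensus.
\end{theorem}

\subsection{Larger networks}

The next theorem is our main result.

\begin{theorem}\label{thm.main}
Consider any cascade for networks of $N$ agents.
\begin{itemize}
\item[(a)] Let $N\ge4$ and let the order be at most $N-4$. There are two cooperative networks with the same record, of which the first establishes consensus and the second does not.
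\item[(b)] Let $N\ge3$ and let the order be at most $N-3$. For every $\rho\in\{\pm1\}^N$ there are two networks with the same record, of which the first is stabilizing and the second establishes bipartite consensus with pattern $\rho$.
\item[(c)] Under the assumptions of (b) there are also two networks with the same record, of which the first is stabilizing and the second does not establish modulus consensus.
\end{itemize}
All these networks can be chosen bounded, piecewise constant with a positive dwell time, and digon sign-symmetric ($a_{ij}a_{ji}\ge0$).
\end{theorem}

The bounds on the order cannot be raised by more than one.

\begin{corollary}\label{cor.order}
The least order of a cascade that decides consensus of cooperative networks is $0$ for $N\le3$, and is $N-3$ or $N-2$ for $N\ge4$. For signed networks, consider any one of the properties stability, consensus, polarization and modulus consensus. The least order of a cascade that decides it is $0$ for $N=2$, and is $N-2$ or $N-1$ for $N\ge3$.
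\end{corollary}

\begin{remark}
Theorem~\ref{thm.main} concerns criteria in the sense of Definitions~\ref{def.cascade} and \ref{def.decide}. It does not exclude characterizations that use discontinuous operations, infinitely many stages, or quantification over auxiliary trajectories.
\end{remark}

\section{Application: General Linear Systems}\label{sec.appl}

The two definitions make sense for any system $\dot u=M(t)u$ with measurable, locally bounded $M(t)\in\R^{n\times n}$ in place of $A(t)$. For such systems the argument gives the exact order.

\begin{corollary}\label{cor.ltv}
For $n\ge2$, the least order of a cascade that decides whether all solutions of $\dot u=M(t)u$ tend to zero is $n-1$. The lower bound already holds for bounded, piecewise constant $M$ with nonnegative off-diagonal entries.
\end{corollary}

For $n=2$ this is a qualitative counterpart of Liouville's theorem. Finitely many quadratures with arbitrary continuous integrands cannot even detect the stability of a planar linear system.

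\section{Proofs}\label{sec.proof}

Subsection~\ref{ss.small} proves the explicit criteria. Subsection~\ref{ss.tools} collects four auxiliary lemmas, which Subsection~\ref{ss.words} uses to show that a cascade of low order loses a fixed amount of information in every window. Subsection~\ref{ss.final} turns this loss into opposite outcomes.

\subsection{Proofs of Theorems~\ref{thm.three} and \ref{thm.two}}\label{ss.small}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.three}]
We use the graphical construction of the voter model \cite{Liggett}. Take independent Poisson processes with intensities $a_{ij}(t)$. At a point of the process $(i,j)$, agent $i$ copies the value of agent $j$. If the random values start from $x(s)$ at time $s$, their mean at time $t$ is $\Phi(t,s)x(s)$.

Call two consecutive points a \emph{closing pair} if the first involves agents $i,j$ and the second updates the third agent $k$. The left side $J$ of \eqref{eq.J3} is the expected number of closing pairs.

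Give the agents distinct labels at time $s$. All labels coincide at time $t$ if and only if $(s,t]$ contains a closing pair. Indeed, a closing pair makes the labels equal. Until one occurs, induction on the points shows that the two agents involved in the latest point share a label and the third agent has a different one.

Suppose that consensus fails. Then some solution has diameter $\Delta(t)\downarrow\Delta_\infty>0$. Let $\pi(s)$ be the probability that $(s,\infty)$ contains a closing pair. The difference of two random values vanishes when their labels agree and is at most $\Delta(s)$ otherwise. Hence $\Delta_\infty\le(1-\pi(s))\Delta(s)$, and there is $s_0$ with $\pi(s)\le1/2$ for all $s\ge s_0$.

Select disjoint closing pairs after $s_0$ greedily in time. By the strong Markov property, at least $l$ pairs are selected with probability at most $2^{-l}$. Every other closing pair after $s_0$ begins with the last point of a selected pair. Therefore $J\le\int_0^{s_0}\sigma\,dt+2<\infty$.

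Suppose now that consensus holds, and fix $s_0$. For every $s$, the rows of $\Phi(t,s)$ converge to a common probability vector in $\R^3$. We can thus choose $s_0<s_1<\cdots$ so that any two rows of $\Phi(s_{l+1},s_l)$ have inner product at least $1/4$. Trace the origins of two labels backward in time. Until they meet, they move as independent Markov chains with transition matrices $\Phi$. So in each interval they meet with conditional probability at least $1/4$. Hence $(s_0,s_l]$ contains no closing pair with probability at most $3(3/4)^l$. As $s_0$ is arbitrary, there are almost surely infinitely many closing pairs, and $J=\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.two}]
Put $p=(x_1+x_2)/2$, $q=(x_1-x_2)/2$, and
\begin{align*}
\alpha&=a_2^++a_1^+,&\alpha'&=a_2^+-a_1^+,\\
\beta&=a_2^-+a_1^-,&\beta'&=a_2^--a_1^-.
\end{align*}
Then $\sigma=\alpha+\beta$, and \eqref{eq.proto} becomes
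\begin{equation}\label{eq.pq}
\frac d{dt}\binom pq=C\binom pq,\qquad
C=\begin{pmatrix}-\beta&\alpha'\\ \beta'&-\alpha\end{pmatrix}.
\end{equation}
From \eqref{eq.PR} we have $P,Q,R_i>0$. Also $R_1+R_2=PQ$, since both sides solve the same initial value problem. Let $J$ be the integral in \eqref{eq.J2}.

Suppose that $J<\infty$. Direct differentiation shows that
\[
S=\begin{pmatrix}P^2&R_2-R_1\\R_2-R_1&Q^2\end{pmatrix}
\]
satisfies $\dot S=CS+SC^T+\Theta$, where
\[
\Theta=4\diag\big(a_1^+R_2+a_2^+R_1,\ a_1^-R_2+a_2^-R_1\big)\in L^1.
\]
The forward transition matrices of \eqref{eq.pq} are uniformly bounded. If the network were stabilizing, variation of constants and dominated convergence would give $S(t)\to0$. This is impossible because $P^2+Q^2\ge1/2$.

Conversely, take a solution that does not decay, scaled so that $\mu=|p|+|q|=|x|_\infty$ decreases to $1$. Call an absolutely continuous function $z$ \emph{negligible} if $\dot z+\sigma z\in L^1$. Then $\sigma z\in L^1$, and $z\to0$ if $\int_0^\infty\sigma\,dt=\infty$. Almost everywhere,
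\begin{align*}
\tfrac d{dt}|p|&=-\beta|p|+\alpha|q|-\lambda_p,&\lambda_p&=\alpha|q|-\alpha'q\sgn p,\\
\tfrac d{dt}|q|&=-\alpha|q|+\beta|p|-\lambda_q,&\lambda_q&=\beta|p|-\beta'p\sgn q.
\end{align*}
Here $\lambda_p,\lambda_q\ge0$ and $\lambda_p+\lambda_q=-\dot\mu\in L^1$. Consequently
\begin{equation}\label{eq.negl}
|p|-\mu P=\mu Q-|q|\quad\text{is negligible}.
\end{equation}
Moreover,
\begin{align*}
\tfrac d{dt}(pq)&=-\sigma pq+\alpha'q^2+\beta'p^2,\\
\tfrac d{dt}|pq|&=-\sigma|pq|+\alpha q^2+\beta p^2-\lambda_p|q|-\lambda_q|p|.
\end{align*}
Add and subtract these equations, and compare with \eqref{eq.PR} using \eqref{eq.negl}. This shows that $\mu^2R_2-(pq)^+$ and $\mu^2R_1-(pq)^-$ are negligible. When $pq>0$ we have $\lambda_p=2a_1^+|q|$ and $\lambda_q=2a_1^-|p|$. Hence $|a_1|(pq)^+\le\mu|\dot\mu|/2$, and likewise $|a_2|(pq)^-\le\mu|\dot\mu|/2$. It follows that $J<\infty$.

It remains to classify the case $J<\infty$. If $\sigma\in L^1$, then $\Phi(t,0)$ has an invertible limit, so modulus consensus fails. In this case $P$ and $Q$ stay away from zero, as the theorem requires. If $\sigma\notin L^1$, then \eqref{eq.negl} gives $|p|-P\to0$ and $|q|-Q\to0$ for every normalized nondecaying solution. Modulus consensus means that $\min(|p|,|q|)\to0$ for all such solutions. By continuity this happens exactly when $P\to1$, in which case $x_1-x_2\to0$, or $P\to0$, in which case $x_1+x_2\to0$.
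\end{IEEEproof}

\subsection{Some technical lemmas}\label{ss.tools}

Let $\Gamma$ be a continuous map from a compact metric space $Z$ to $\SL$. We say that $Z$ \emph{covers} a set $U\subset\SL$ if for every continuous $g:Z\to U$ there is $z\in Z$ with $\Gamma(z)=g(z)$. This is a variant of Holszty\'nski's universal maps \cite{Holsztynski}. If $Z$ covers $U$, then it covers every subset of $U$, and $\Gamma(Z)\supset U$.

The first lemma adapts the classical argument on maps that lower dimension \cite{HW41}.

\begin{lemma}\label{lem.fiber}
Let $W$ be a Euclidean space of dimension $e+1$, and let $\iota:W\cap B_r\to\SL$ be continuous and injective. Suppose that $Z$ covers the image of $\iota$. Let $\psi$ be a continuous map from $Z$ to a manifold of dimension at most $e$. Then there is a continuum $K\subset Z$ on which $\psi$ is constant and $\xi=\iota^{-1}\circ\Gamma$ is defined, such that $\xi(K)$ has diameter at least $r/4$.
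\end{lemma}

\begin{IEEEproof}
Let $Z'\subset Z$ be the compact set on which $\xi$ is defined. Call a subset of $Z'$ \emph{small} if its image under $\xi$ has diameter less than $r/4$. Suppose that all components of all fibers of $\psi|_{Z'}$ are small. Then each fiber lies in a finite union of disjoint small open subsets of $Z'$. By compactness, this union contains the preimage in $Z'$ of a neighborhood of the corresponding value of $\psi$. Refine these neighborhoods to a finite cover of $\psi(Z')$ of multiplicity at most $e+1$. Splitting the preimages into their disjoint pieces gives a finite cover of $Z'$ by small open sets $O_i$, again of multiplicity at most $e+1$.

Pick $z_i\in O_i$ and a subordinate partition of unity $\phi_i$, and put $\xi'=\sum_i\phi_i\,\xi(z_i)$. Then $|\xi-\xi'|\le r/4$. The image of $\xi'$ lies in finitely many simplices of dimension at most $e$, so it misses a point $w_0\in W\cap B_{r/4}$. By Tietze's theorem, $\xi-\xi'+w_0$ extends to a continuous map $g:Z\to W\cap B_r$. Some $z$ satisfies $\Gamma(z)=\iota(g(z))$. Then $z\in Z'$ and $\xi(z)=g(z)$, that is, $\xi'(z)=w_0$. This is a contradiction.
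\end{IEEEproof}

The continua given by Lemma~\ref{lem.fiber} may be very irregular. The next lemma removes the irregularity by adding many of them, in the manner of the Shapley--Folkman lemma \cite{Starr69}.

\begin{lemma}\label{lem.sum}
Let $K_1,\dots,K_L$ be continua in Euclidean spaces, and let $\xi_j:K_j\to B_s\subset\R^D$ be continuous. For points $z_j^\pm\in K_j$ put
\[
v_j=\xi_j(z_j^+)-\xi_j(z_j^-),\quad
\xi_*=\tfrac12\sum_j\big(\xi_j(z_j^+)+\xi_j(z_j^-)\big).
\]
Suppose that
\begin{equation}\label{eq.span}
\sum_j|\langle\lambda,v_j\rangle|\ge4(D+1)s|\lambda|\qquad\forall\lambda\in\R^D.
\end{equation}
Then for every continuous $g:\prod_jK_j\to B_{2s}$, the equation $\sum_j\xi_j(z_j)=\xi_*+g(z)$ has a solution.
\end{lemma}

\begin{IEEEproof}
Let $B=B_{2(D+1)s}$. By \eqref{eq.span} and a comparison of support functions, the polytope
\[
T(u)=\Big\{t\in[0,1]^L:\ \sum_j(t_j-\tfrac12)v_j=u\Big\}
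\]
is nonempty for $u\in B$. It depends continuously on $u$ in the Hausdorff metric \cite{Hoffman52}, and the directions of its edges belong to a finite set independent of $u$. Choose a linear functional that vanishes on none of these directions. It has a unique minimizer $t(u)$ on $T(u)$, which is therefore continuous in $u$. Being a vertex, $t(u)$ has at most $D$ coordinates in $(0,1)$.

Assume first that $z_j^-$ is joined to $z_j^+$ by a path $\gamma_j:[0,1]\to K_j$. Put $z_j(u)=\gamma_j(t_j(u))$ and $\Delta(u)=\sum_j\xi_j(z_j(u))-\xi_*-u$. Then
\[
\Delta(u)=\sum_j\big[\xi_j(\gamma_j(t_j))-(1-t_j)\xi_j(z_j^-)-t_j\xi_j(z_j^+)\big].
\]
At most $D$ terms are nonzero, so $|\Delta(u)|\le2Ds$. The map $u\mapsto g(z(u))-\Delta(u)$ sends $B$ into itself, and a Brouwer fixed point gives a solution.

In general, extend $\xi_j$ and $g$ continuously to the ambient spaces, keeping their bounds. Use paths in the $\ve$-neighborhoods of the $K_j$, and take a limit point of the resulting solutions as $\ve\to0$.
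\end{IEEEproof}

Two algebraic facts are also needed. The first is classical, and we include a short proof.

\begin{lemma}\label{lem.codim}
A proper subalgebra of $\g$ has codimension at least $n-1$.
\end{lemma}

\begin{IEEEproof}
Complexify. The subalgebras of a given dimension form a projective variety, on which the connected solvable group of invertible upper triangular matrices acts by conjugation. By Borel's theorem \cite{Borel} this action has a fixed point $\mathfrak h$. Being invariant under diagonal matrices, $\mathfrak h$ is spanned by its diagonal part and some matrix units $E_{ij}$. The unit $E_{n1}$ generates the whole algebra under brackets with upper triangular matrices, so $E_{n1}\notin\mathfrak h$. For each $1<i<n$ we have $[E_{ni},E_{i1}]=E_{n1}$, so one of $E_{ni}$ and $E_{i1}$ is also missing.
\end{IEEEproof}

\begin{lemma}\label{lem.transv}
If $V,V'\subset\g$ are subspaces of codimension $e$, with $1\le e\le n-1$, then $\Ad_hV+V'=\g$ for some $h\in\SL$.
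\end{lemma}

\begin{IEEEproof}
Let $V_0,V_0'\subset\g$ be the annihilators of $V,V'$ under the trace form. An invertible $h$ fails exactly when $hX=X'h$ for some unit $X\in V_0$ and some $X'\in V_0'$. The pairs $(X,X')$ form a set of dimension $2e-1$. For each pair, the failing $h$ form the empty set or a coset of the centralizer of $X$. The centralizer of a nonscalar matrix has dimension at most $n^2-2n+2$. So the failing $h$ form a semialgebraic set of dimension at most $n^2-2n+2e+1<n^2$. Choose $h$ of positive determinant outside this set and rescale it.
\end{IEEEproof}

\subsection{Inputs that a cascade cannot distinguish}\label{ss.words}

Fix $n\ge2$ and a cascade of order at most $n-2$. Put
\[
D=n^2-1,\qquad e=\max(n-2,1).
\]
Single out $n+1$ agents: a \emph{carrier}, numbered $0$, and \emph{messengers} $1,\dots,n$. Let $u_i=x_0-x_i$.

Let $\X=B_{1/(2n)}\subset\g$. To apply a \emph{letter} $X\in\X$ on a time slot of length $\Delta$ means to use the positive weights
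\[
a_{ij}=\frac{1+X_{ij}}\Delta,\qquad a_{i0}=\frac{1-\sum_{l}X_{il}}\Delta
\]
for $1\le i\ne j\le n$, all other weights being zero. On the slot, $x_0$ is constant and
\[
\dot u=\Delta^{-1}(F+X)u,\qquad F=\one\one^T-(n+1)I.
\]
A \emph{word} $w=(X_1,\dots,X_\ell)\in\X^\ell$, applied on consecutive slots, multiplies $u$ by $\exp(-n\ell)\Gamma(w)$, where
\[
\Gamma(w)=\exp(F+nI+X_\ell)\cdots\exp(F+nI+X_1)\in\SL.
\]
This matrix is nonnegative and does not depend on $\Delta$. The term ``covers'' refers from now on to this map $\Gamma$.

Words are always applied in the interior of a single window, starting from a state of the cascade that some network produces. For a given starting state, the final state depends continuously on the word. This follows stage by stage from Definition~\ref{def.cascade}.

\begin{lemma}\label{lem.cover}
For each $k=0,\dots,m$ there are $\ell\ge1$ and $\delta>0$, depending only on $n$ and on the types of the first $k$ stages, with the following property. For any placement of $\ell$ consecutive slots and any starting value of $(y_1,\dots,y_k)$, there are a compact set $Z\subset\X^\ell$ and a matrix $b\in\SL$ such that
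\begin{enumerate}
\item all words in $Z$ lead to the same final value of $(y_1,\dots,y_k)$;
\item $Z$ covers $\exp(B_\delta)\,b$.
\end{enumerate}
\end{lemma}

The essential point is that $\ell$ and $\delta$ depend neither on the functions $f_k$ nor on the slots and the state. Note that $b$ lies in the compact set $\Gamma(\X^\ell)$.

\begin{IEEEproof}
For $k=0$ take $\ell=1$, $Z=\X$ and $b=\Gamma(0)$. The matrix $F+nI$ is symmetric, so $\Gamma$ is a local diffeomorphism at $0$. For small $\delta$ it has a continuous right inverse on the topological ball $\exp(B_\delta)b$, and Brouwer's theorem gives 2).

Assume the claim for $k$, with constants $\ell$ and $\delta$. We prove it for $k+1$ by concatenating blocks of $\ell$ slots: $L_1$ \emph{early} blocks, then $L_0$ \emph{middle} blocks, then $L_1$ \emph{late} blocks. Put $L=2L_1+L_0$. The early and late blocks will supply small motions that are invisible to $y_{k+1}$ but may miss $e$ directions. The middle blocks will put the two sets of directions in general position. The numbers $L_0$ and $L_1$ are fixed in Steps 2 and 4.

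\emph{Step 1: the blocks.} Apply the induction hypothesis to the blocks in turn, obtaining sets $Z_j$ and matrices $b_j$. As long as block $j$ uses a word of $Z_j$ for each $j$, the values of $y_1,\dots,y_k$ at the ends of all blocks are independent of the words chosen. Put
\[
\beta_j=b_j\cdots b_1(b_{L_1}\cdots b_1)^{-1},\qquad
h_j(w)=\beta_j^{-1}\Gamma(w)\beta_{j-1}.
\]
The matrix of a concatenated word is then
\begin{equation}\label{eq.concat}
\Gamma(w_1,\dots,w_L)=\beta_L\,h_L(w_L)\cdots h_1(w_1)\,\beta_0^{-1}.
\end{equation}
The matrix $\beta_j$ is a product of $|j-L_1|$ factors $b_i^{\pm1}$, and $\beta_j\beta_{j-1}^{-1}=b_j$. Hence $Z_j$ covers $\beta_j\exp(B_{r_j})\beta_{j-1}^{-1}$ for some $r_j\in(0,1]$ that depends only on $n$, $\ell$, $\delta$ and $|j-L_1|$.

Define a continuous map $\psi_j$ on $Z_j$ as follows. If stage $k+1$ has type (I) or (M), let $\psi_j$ be the integral, respectively the essential supremum, of $f_{k+1}$ over block $j$. This does not depend on the value of $y_{k+1}$ on entry to the block. If the stage has type (F), let $\psi_j$ be the value of $y_{k+1}$ at the end of the block, for a given value on entry. In all cases $\psi_j$ takes values in a manifold of dimension at most $e$, and the entry value of $y_{k+1}$ together with $\psi_j$ determines its exit value.

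Since $\exp$ is injective on $B_1$, Lemma~\ref{lem.fiber} gives the following.
\begin{itemize}
\item[$(*)$] For every subspace $W\subset\g$ of dimension $e+1$ and every $0<r\le r_j$, there is a continuum $K_j\subset Z_j$ on which $\psi_j$ is constant and $h_j=\exp\xi_j$, with $\xi_j:K_j\to W\cap B_r$ continuous. It contains two words whose values of $\xi_j$ differ by a \emph{chord} $v_j\in W$ with $|v_j|\ge r/4$.
\end{itemize}

\emph{Step 2: the middle blocks.} Let $\mathcal P$ be the space of functions on $\SL$ given by polynomials of degree at most $2nD$ in the entries. Fix a Euclidean norm on $\mathcal P$, and let $p=\dim\mathcal P$. The evaluations $\ev_g$, $g\in\SL$, span the dual space $\mathcal P^*$. The group acts linearly on $\mathcal P^*$ by $h\cdot\ev_g=\ev_{hg}$.

We construct $p$ choices of words for the middle blocks. Let $\mathcal S$ be the set of the corresponding products $h_{L_1+L_0}\cdots h_{L_1+1}$. It will lie in the compact set $\mathcal C=\exp(B_1)^{L_0}$ and satisfy
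\begin{equation}\label{eq.thick}
\max_{h\in\mathcal S}|\chi(h)|\ge c_1\|\chi\|\qquad\forall\chi\in\mathcal P,
\end{equation}
where $L_0$ and $c_1>0$ depend only on $n$, $\ell$, $\delta$ and the type of the stage. Moreover, the maps $\psi_j$ of the late blocks will not depend on which choice is made.

For types (I) and (M) the last requirement is automatic. Take $L_0=1$. An element of $\mathcal P$ that vanishes on $\exp(B_{r_{L_1+1}})$ is zero, by analyticity. So this set contains $p$ fixed matrices with independent evaluations. Each is the value of $h_{L_1+1}$ at some word of $Z_{L_1+1}$, and \eqref{eq.thick} follows.

For type (F) we have $n\ge3$ and $e+1=n-1$. Take $L_0=p-1$. For any given entry value of $y_{k+1}$, we keep in each middle block two words with the same $\psi_j$, so that all combinations lead to the same state. We claim that after $i$ middle blocks the available products include $g_0,\dots,g_i\in\exp(B_1)^i$ whose evaluations have Gram determinant at least $\gamma_i$, where $\gamma_i>0$ depends only on $n,\ell,\delta$. For $i=0$ take $g_0=I$.

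Let $i<p-1$, consider any tuple $(g_0,\dots,g_i)$ satisfying these bounds, and let $\mathcal U$ be the span of its evaluations. An invariant subspace containing one evaluation contains them all, so $\mathcal U$ is not invariant. As $\SL$ is connected, the stabilizer of $\mathcal U$ has a proper Lie subalgebra. By Lemma~\ref{lem.codim}, some subspace $W$ of dimension $e+1$ meets this subalgebra only in zero. The map $X\mapsto\exp(X)\mathcal U$ from $W$ to the Grassmannian is then an immersion at $0$. It is therefore injective on $W\cap B_r$ for some $0<r\le r_{L_1+i+1}$.

Let $X,X'\in W\cap B_r$ with $|X-X'|\ge r/4$. Since $\exp(X')\mathcal U\ne\exp(X)\mathcal U$, there is an index $a$ such that
\[
\exp(X)g_0,\ \dots,\ \exp(X)g_i,\ \exp(X')g_a
\]
have independent evaluations. The largest Gram determinant over $a$ is continuous in $X$, $X'$ and the tuple, and the pairs $(X,X')$ form a compact set. So it has a positive lower bound valid for all these pairs and all nearby tuples, with the same $W$ and $r$. The set of admissible tuples is compact, so finitely many such neighborhoods cover it. This defines $\gamma_{i+1}$. Applying $(*)$ with the $W$ and $r$ of a neighborhood containing the actual tuple supplies the two words and proves the claim. The case $i=p-1$ gives \eqref{eq.thick}.

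\emph{Step 3: uniform transversality.} For subspaces $V,V'\subset\g$ of codimension $e$, with orthogonal projections $\Pi_V,\Pi_{V'}$, put
\[
\chi_{V,V'}(h)=\det\big(\Ad_h\Pi_V\Ad_h^T+\Pi_{V'}\big).
\]
This function belongs to $\mathcal P$, because $h^{-1}$ is the adjugate of $h$. It is nonzero by Lemma~\ref{lem.transv}, and its norm is bounded below by compactness of the Grassmannian. Let $C\ge1$ bound the operator norm of $\Ad_h$ on $\mathcal C$. By \eqref{eq.thick} there is $c_2>0$ such that, for all $V$ and $V'$, some $h\in\mathcal S$ satisfies
\begin{equation}\label{eq.angle}
|\Pi_V\Ad_h^T\lambda|^2+|\Pi_{V'}\lambda|^2\ge c_2^2|\lambda|^2\qquad\forall\lambda\in\g.
\end{equation}
Neither $C$ nor $c_2$ depends on $L_1$.

\emph{Step 4: the early and late blocks.} Fix an integer $M\ge16(D+1)pC/c_2$ and put $L_1=M(D-e)$. Then fix a positive $r\le\min_jr_j$, small enough for Step 5, and put $s=Cr$.

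Split the early blocks into $M$ groups of $D-e$ blocks. Apply $(*)$ with this $r$ to the early blocks in order, each time taking $W$ orthogonal to the chords already found in the current group. This is possible because there are at most $D-e-1$ of them. The chords of group $a$ are orthogonal and span a subspace $V_a$ of codimension $e$. Next carry out Step 2. Then treat the late blocks in the same way as the early ones, obtaining subspaces $V_1',\dots,V_M'$.

Only now do we choose the middle words. Since $\mathcal S$ has $p$ elements, one $h\in\mathcal S$ satisfies \eqref{eq.angle} for at least $M/p$ of the pairs $(V_a,V_a')$. Fix middle words with product $h$. Let $Z$ consist of all concatenations of these middle words with arbitrary $w_j\in K_j$ in the early and late blocks. By construction, all words in $Z$ lead to the same final value of $(y_1,\dots,y_{k+1})$.

\emph{Step 5: covering.} Put $\tilde\xi_j=\Ad_h\xi_j$ for early blocks and $\tilde\xi_j=\xi_j$ for late blocks, and transform the chords into $\tilde v_j$ in the same way. Then $|\tilde\xi_j|\le s$, and \eqref{eq.angle} gives
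\[
\sum_j|\langle\lambda,\tilde v_j\rangle|\ge\frac Mp\cdot\frac{c_2r}4\,|\lambda|\ge4(D+1)s|\lambda|.
\]
Thus Lemma~\ref{lem.sum} applies to the maps $\tilde\xi_j$. Let $\xi_*$ be the vector defined there; it satisfies $|\xi_*|\le Ls$. On $Z$ we have
\[
h_L\cdots h_1=\exp\Big(\sum_j\tilde\xi_j+\zeta\Big)h,
\]
where $\zeta$ is continuous and $|\zeta|=O(L^2s^2)$. We require $r$ to be so small that $|\zeta|\le s$ and $(L+2)s\le1$. This requirement involves only $n$, $L$ and $C$.

A continuous map from $Z$ to $\exp(\xi_*+B_s)h$ has the form $\exp(\xi_*+g)h$ with $g:Z\to B_s$ continuous. Lemma~\ref{lem.sum}, applied to $g-\zeta$, gives a word of $Z$ at which this map equals $h_L\cdots h_1$. By \eqref{eq.concat}, $Z$ covers
\[
\beta_L\exp(\xi_*+B_s)\,h\,\beta_0^{-1}.
\]
The data $\beta_L,\xi_*,h,\beta_0$ range over compact sets determined by $n$, $\ell$, $\delta$ and the type of the stage. So this set contains $\exp(B_{\delta'})b'$, where $b'=\beta_L\exp(\xi_*)h\beta_0^{-1}$ and $\delta'>0$ depends only on the same quantities. The claim for $k+1$ holds with the constants $L\ell$ and $\delta'$.
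\end{IEEEproof}

\begin{lemma}\label{lem.window}
There are $\theta,\gamma\in(0,1)$ with the following property. For every window and every state of the cascade at its beginning, there are two choices of nonnegative weights on the window that lead to the same state at its end. In both, only the messengers are influenced, and only by agents $0,\dots,n$. The transition matrices $H,H'$ of $u$ under the two choices satisfy
\begin{equation}\label{eq.HH}
0\le H'\le\theta H,\qquad \gamma\one\le H\one\le\one.
\end{equation}
The weights are piecewise constant, with a bound and a dwell time that do not depend on the window or the state.
\end{lemma}

\begin{IEEEproof}
Take $\ell$ and $\delta$ from Lemma~\ref{lem.cover} with $k=m$. For $b\in\Gamma(\X^\ell)$, the derivative of $Y\mapsto\one^T\exp(Y)b\one$ at $0$ is $Y\mapsto\operatorname{tr}(Yb\one\one^T)$. It does not vanish on $\g$, because $b\one\one^T$ has rank one and $n\ge2$. By compactness there is $c\in(0,1)$ such that for every such $b$ some $Y\in B_\delta$ satisfies
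\begin{equation}\label{eq.gain}
\one^T\exp(Y)b\one\le(1-c)\,\one^Tb\one.
\end{equation}
The matrix $E=\exp(TF)$ equals
\[
\frac{\exp(-T)}n\Big(\one\one^T+\exp(-nT)(nI-\one\one^T)\Big).
\]
Fix $T$ so large that the ratio $\kappa_0$ of its largest entry to its smallest satisfies $\theta:=\kappa_0^2(1-c)<1$.

Divide the window into $\ell+2$ equal slots. On the first and the last, use the weights of the letter $0$ multiplied by $T$. Apply Lemma~\ref{lem.cover} to the $\ell$ slots in between. It gives words $w,w'$ that lead to the same state, with $\Gamma(w)=b$ and $\Gamma(w')=\exp(Y)b$ as in \eqref{eq.gain}. Then
\[
H=\exp(-n\ell)E\,\Gamma(w)E,\quad H'=\exp(-n\ell)E\,\Gamma(w')E.
\]
All factors are nonnegative, so \eqref{eq.gain} gives $H'\le\theta H$. The row sums of $F+X$ lie in $[-2,0]$, and those of $F$ equal $-1$. This gives the bounds on $H\one$ with $\gamma=\exp(-2\ell-2T)$.
\end{IEEEproof}

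\subsection{Proofs of Theorem~\ref{thm.main} and Corollaries~\ref{cor.order}, \ref{cor.ltv}}\label{ss.final}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.main}]
For (b) and (c) take $n=N-1$. For (a) take $n=N-2$ and let the remaining agent be influenced by nobody. Subtracting a constant from the solution, we may assume that the opinion of this agent is $0$. Consensus in (a) then means that all opinions tend to zero. In every case the cascade has order at most $n-2$, so Lemma~\ref{lem.window} applies.

We build networks $A$ and $A'$ simultaneously. As in Moreau's counterexample \cite{Moreau05}, the messengers repeatedly leave the carrier and return to it. Round $k=1,2,\dots$ has parameters $\kappa_k\in(0,1/2]$ and $\nu_k\ge1$. It consists of four phases, each lasting a whole number of windows. Weights that are not mentioned are zero.
\begin{enumerate}
\item Set $a_{i0}=1$ for all messengers, for a time of at least $(k+1)\ln2$.
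\item For one window, give each messenger one incoming arc of constant weight. In (a) it comes from the agent with opinion $0$ and has weight $a>0$, so that $\dot u_i=a(x_0-u_i)$. In (b) and (c) set $a_{i0}=-a$, so that $\dot u_i=a(2x_0-u_i)$. Choose $a$ so that $u_i=0$ is sent to $u_i=\kappa_kx_0$.
\item For $\nu_k$ windows, use the first choice of Lemma~\ref{lem.window} in $A$ and the second in $A'$.
\item Set $a_{01}=1$, for a time of at least $(k+1)\ln2$.
\end{enumerate}
The networks differ only in phase 3, and by induction on the windows they have the same record. They are bounded, piecewise constant with a positive dwell time, and digon sign-symmetric.

Let $H_k$ and $H_k'$ be the transition matrices of $u$ over phase 3 of round $k$, and put
\[
\ve_k=\kappa_k(H_k\one)_1,\qquad \ve_k'=\kappa_k(H_k'\one)_1.
\]
By \eqref{eq.HH}, $\kappa_k\gamma^{\nu_k}\le\ve_k\le1/2$ and $0\le\ve_k'\le\theta^{\nu_k}\ve_k$.

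Group the rounds into epochs $l=1,2,\dots$ In epoch $l$ take $\nu_k=l$. Take $\kappa_k=1/2$ in (a) and (c), and $\kappa_k=1/(2l)$ in (b). End the epoch as soon as the sum of its $\ve_k$ reaches $1$. This takes finitely many rounds, and the sum is at most $3/2$. Therefore
\begin{equation}\label{eq.sums}
\sum_k\ve_k=\infty,\qquad\sum_k\ve_k'\le\frac32\sum_l\theta^l<\infty.
\end{equation}

Consider a solution with $|x|_\infty\le1$ at the start of round $k$, and let $z_k$ be the carrier's opinion at that time. After phase 1 we have $|u|_\infty\le2^{-k}$. After phase 2,
\begin{equation}\label{eq.kick}
|u-\kappa_kz_k\one|_\infty\le2^{-k}.
\end{equation}
In the network $A$, phase 3 ends with $|u_1-\ve_kz_k|\le2^{-k}$. Phase 4 brings the carrier within $2^{-k}$ of messenger $1$. Hence
\begin{equation}\label{eq.round}
|z_{k+1}-(1-\ve_k)z_k|\le2^{1-k},
\end{equation}
and the same holds for $A'$ with $\ve_k'$ in place of $\ve_k$.

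For $A$, relations \eqref{eq.sums} and \eqref{eq.round} give $z_k\to0$. After phase 1 we have $|x|_\infty\le|z_k|+2^{-k}$, and this norm never increases. So every solution tends to zero.

For $A'$, give the carrier and the messengers the opinion $1$ at the start of a round $k_0$ so late that $\sum_{k\ge k_0}(\ve_k'+2^{1-k})\le1/2$. Then $z_k\ge1/2$ for all $k\ge k_0$, so this solution does not tend to zero. This proves (a). In (c), inequality \eqref{eq.kick} gives $|x_0|-|x_1|\ge1/4-2^{-k}$ after phase 2 of each round $k\ge k_0$, so modulus consensus fails.

In (b), the diameter of any solution with $|x(0)|_\infty\le1$ is at most $2(\kappa_k+2^{-k})$ throughout phase 2 of round $k$. It does not increase during the other phases, which are cooperative. Since $\kappa_k\to0$, the diameter tends to zero. As $|x|_\infty$ converges and $A'$ is not stabilizing, $A'$ establishes bipartite consensus with pattern $\one$.

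For a general $\rho$ we use the gauge transformation \cite{Altafini13}. Let $R=\diag(\rho)$. Apply the construction to the cascade obtained from the given one by substituting $RAR$ for $A$ in every $f_k$. The networks $RAR$ and $RA'R$ then have the same record under the given cascade. Their solutions are $Rx(t)$, where $x(t)$ is a solution for $A$ or $A'$, respectively.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor.order}]
Theorem~\ref{thm.main} gives the lower bounds. The criteria of Theorems~\ref{thm.three} and \ref{thm.two} use only integrals, scalar linear equations and limits, so cascades of quadratures decide them. Two cooperative agents are a special case of Theorem~\ref{thm.two}.

For the upper bounds, write a nonzero solution of a linear system $\dot u=M(t)u$ in $\R^q$ as $u=\exp(\eta)\,\omega$ with $|\omega|=1$. Then
\[
\dot\omega=M\omega-(\omega^TM\omega)\,\omega,\qquad\dot\eta=\omega^TM\omega.
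\]
These are a feedback stage on a sphere of dimension $q-1$ and an integral. With $q$ such pairs, the transition matrix becomes a continuous function of the stages.

For cooperative networks apply this to the system induced on $\R^N/\R\one$, where $q=N-1$. Consensus means that its transition matrix tends to zero. For signed networks take $q=N$. Modulus consensus holds exactly when
\[
\max_{i,j}\min\big(|\Phi_i-\Phi_j|,|\Phi_i+\Phi_j|\big)\to0,
\]
where $\Phi_i$ are the rows of $\Phi(t,0)$. A stage of type (M) records this. The kind of modulus consensus is then read from $\lim_j\Phi(j\tau,0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor.ltv}]
The construction in the preceding proof, followed by a stage of type (M) for the norm of the transition matrix, gives the upper bound.

For the lower bound, take a cascade of order at most $n-2$. The proofs in Subsection~\ref{ss.words} apply unchanged when its input is the coefficient matrix of the equation for $u$. Alternate the windows of Lemma~\ref{lem.window} with windows on which both systems have $M=cI$. Choose $c$ each time so that the solution of the first system with $u(0)=\one$ returns to $|u|_\infty=1$. The numbers $c$ are bounded, because the matrices $H$ and their inverses are. The two systems have the same record, and the first has a solution that does not decay. After $j$ pairs of windows, \eqref{eq.HH} shows that the transition matrix of the second is nonnegative with row sums at most $\theta^j$. Since its coefficients are bounded, all its solutions decay.
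\end{IEEEproof}

\section{Conclusions and Related Works}

The integral criteria of \cite{HT13,PMC} for cut-balanced graphs have exact counterparts for arbitrary directed networks of three cooperative agents or two signed agents. For more agents, no finite cascade of continuous quadratures closes the gap between necessary and sufficient conditions. An exact cascade criterion must then solve a differential equation whose dimension is within one of that used in direct simulation. Explicit criteria of this type for larger networks thus require structural assumptions, such as those of \cite{HT13,PMC,MH16,PFT}.

Two questions remain open. We do not know which of the two values in Corollary~\ref{cor.order} is the true one; in the smallest cases it is the lower. Also, our proof uses continuity in an essential way, and it does not cover cascades with threshold operations.

\end{document}
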